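# The Cross-Validated Bandwidth for Regression Functions of Bounded Variation: A General Limit Law and the Sharp Threshold for Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel regression is studied on an equally spaced design, with reflection at the boundary and i.i.d. errors having all moments. The kernel is continuous, symmetric, unimodal and compactly supported, with a derivative of bounded variation. For every nonconstant regression function of bounded variation, along a set of sample sizes of density one, the cross-validated bandwidth behaves as the optimal bandwidth for a random sample size, and that sample size is asymptotically normal. The bandwidth itself need not be. Suppose that the Fourier transform of the kernel has a sinusoidal tail of order $|\xi|^{-\beta}$, and let $\alpha\ge1$. Then the bandwidth is asymptotically normal along a set of density one, for every nonconstant function of Hölder smoothness $\alpha$, if and only if $\beta>3$ or $\alpha\ge(10-\beta)/6$. For the Epanechnikov kernel the threshold is $4/3$, and lattice limit laws occur below it. A single jump gives normality along all sample sizes.

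*Key words and phrases:* Asymptotic normality, bounded variation, cross-validation, discontinuous regression function, Epanechnikov kernel, lattice limit law.

## 1. Introduction

A kernel estimate of a regression curve depends on a bandwidth, which is commonly chosen by cross-validation. The chosen bandwidth is random, and its distribution tells us how far the procedure can be trusted.

First order optimality of cross-validation needs very little smoothness; see Stone (1984) and Härdle and Marron (1985), and Kneip (1994) for risk bounds for the related $C_p$ rule. The known limit distributions need much more. Rice (1984) and Härdle, Hall and Marron (1988) proved asymptotic normality for smooth regression functions. Hall and Marron (1987) and Scott and Terrell (1987) did so for smooth densities, and van Es (1992) allowed isolated singularities. Wu and Chu (1993) treated a twice differentiable function plus finitely many jumps, and found that the relative error changes from $n^{-1/10}$ to $n^{-1/4}$. More recently, Maillard (2021) obtained local approximations to cross-validation scores for series estimators, assuming monotone squared Fourier coefficients and conditions on their decay.

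In each of these limit theorems for kernels, the squared bias is asymptotic to a known power of the bandwidth. Yet cross-validation is attractive mainly because it does not require such knowledge. The kernel raises a further question. The theory of Wu and Chu (1993) asks for a Lipschitz second derivative, while their simulations use the Epanechnikov kernel, whose first derivative jumps at the ends of its support. We therefore ask what the law of the cross-validated bandwidth is when no expansion of the bias is available, and whether smoothness of the kernel is more than a technical convenience.

Both questions are answered here for regression functions of bounded variation, under the assumptions of Section 3.

- Theorem 1 gives a limit law for every nonconstant such function, along a set of sample sizes of density one. Cross-validation picks the optimal bandwidth for a slightly wrong sample size, and the error in the sample size is asymptotically normal. This yields a confidence interval for the optimal bandwidth.
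- Theorems 2 and 4 determine the Hölder classes on which the bandwidth itself is asymptotically normal in the same sense. The Epanechnikov kernel needs exactly $4/3$ derivatives and the biweight exactly $7/6$. The triweight needs only bounded variation.
- Theorem 3 shows that the $n^{-1/4}$ law of Wu and Chu holds along all sample sizes whenever there is a jump, however irregular the rest of the function is.

Several tools are borrowed. Discarding exceptional values of a parameter by monotonicity is classical in Wiman–Valiron theory (Hayman (1974)). Ordering minimizers by ordering derivatives is the comparison principle of Topkis (1978). Piecewise polynomial approximation is used as in the quantitative Sard theorem of Yomdin (1983).

Section 2 defines the estimator and the bandwidths. Section 3 states the results, Section 4 applies them to the usual kernels, and Section 5 contains the proofs.

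## 2. Regression Settings

The observations are
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-\tfrac12)/n,\qquad i=1,\dots,n. \tag{2.1}$$
Write $Y,\mathbf m,\epsilon$ for the corresponding vectors. Extend $m$ to an even function of period 2, and extend the data by $Y_{1-i}=Y_i$ and $Y_{i+2n}=Y_i$. Apart from a half-step shift of the design, this is the boundary rule of Wu and Chu (1993) without its slope correction.

For a kernel $K$ and bandwidth $h$, the Nadaraya–Watson estimator is
$$\hat m(x_i)=\sum_l w_lY_{i+l}=(SY)_i,\qquad w_l=\frac{K(l/(nh))}{\sum_jK(j/(nh))}.$$
Its mean average square error (MASE) is $d_M(h)=n^{-1}E\|SY-\mathbf m\|^2$. Deleting the term $l=0$ from numerator and denominator gives the leave-one-out estimator $\hat m_i(x_i)$ and the score
$$\mathrm{CV}(h)=n^{-1}\sum_{i=1}^n\{\hat m_i(x_i)-Y_i\}^2=\frac{\|(I-S)Y\|^2}{n(1-w_0)^2}. \tag{2.2}$$
Fix $0<\rho<1/2$. Let $h_M$ and $\hat h$ minimize $d_M$ and $\mathrm{CV}$ over $H_n=[n^{-1+\rho},1/2]$. Ties may be broken in any measurable way.

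We also need the optimal bandwidth as a function of a real sample size $s>0$. Put $g_h=h^{-1}g(\cdot/h)$, let $*$ denote convolution, and set
$$B(h)=\int_0^1(K_h*m-m)^2,\qquad \kappa=\sigma^2\int K^2,$$
where $\sigma^2$ is the error variance. Let $h_0(s)$ be the smallest minimizer of $B(h)+\kappa/(sh)$ over $(0,1/2]$. The function $h_0$ is nonincreasing, but it may be discontinuous.

With $U(x)=\frac{d}{dx}\{x(K*K-2K)(x)\}$, define, at $h=h_0(n)$,
$$v_n^2=\frac{2\sigma^4}{h}\int U^2+4\sigma^2n\int_0^1(U_h*m)^2,\qquad \lambda_n=\frac{hv_n}{\kappa},\qquad \tau_n=\log\frac{h_0(n)}{h_0(n(1+\lambda_n))}. \tag{2.3}$$
Finally, let $\varphi(\xi)=\int K(x)\cos(\xi x)\,dx$ and $\theta_k=\sqrt2\int_0^1m(x)\cos(\pi kx)\,dx$ for $k\ge1$.

## 3. Results

The following assumptions are used.

(A.1) The function $m$ has bounded variation on $[0,1]$ and is not almost everywhere constant.

(A.2) The kernel $K$ is an even probability density, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$. It is absolutely continuous on the line, and its derivative has bounded variation.

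(A.3) The errors are i.i.d., from a fixed law with mean zero, variance $\sigma^2>0$ and all moments finite.

Density of a set of integers means natural density. We call $\hat h$ *asymptotically normal* along a set if $(\hat h-b_n)/a_n\Rightarrow N(0,1)$ along it, for some constants $a_n>0$ and $b_n$.

**Theorem 1.** *Assume (A.1)–(A.3). There is a set $\mathcal G$ that omits only $O(N^{1-c})$ of the integers up to $N$, for some $c>0$, along which the following holds. There are random variables $\zeta_n\Rightarrow N(0,1)$ and constants $\eta_n\to0$ such that, with probability tending to one,*
$$h_0\big(n\{1+\lambda_n(\zeta_n+\eta_n)\}\big)\le\hat h\le h_0\big(n\{1+\lambda_n(\zeta_n-\eta_n)\}\big). \tag{3.1}$$
*The same bounds hold for $h_M$ with $\zeta_n$ replaced by zero. Moreover $\lambda_n\asymp h_M^{1/2}$, and $\hat h/h_M\to1$ in probability.*

The normal variable in (3.1) can be used for inference whatever the shape of $h_0$. Let
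$$Q(h)=-h\frac{\partial}{\partial h}\{(1-w_0)^{-2}(I-S)^2\},$$
with the derivative taken from the left. Put $\hat\sigma^2=\mathrm{CV}(\hat h)$ and
$$\hat v^2=\{4\hat\sigma^2\|Q(\hat h)Y\|^2-2\hat\sigma^4\operatorname{tr}Q(\hat h)^2\}_+.$$

**Corollary 1.** *Assume (A.1)–(A.3) and fix $z>0$. Let $\hat h_\pm$ minimize $\mathrm{CV}(h)\pm z\hat v\hat h/(nh)$ over $H_n$. Along $\mathcal G$, $\hat h_\pm/h_M\to1$ in probability and*
$$\liminf P(\hat h_-\le h_M\le\hat h_+)\ge P(|N(0,1)|\le z).$$

By (3.1), normality of $\hat h$ depends on whether $h_0$ is nearly linear over changes of relative size $\lambda_n$. The next result gives sufficient conditions.

**Theorem 2.** *Assume (A.1)–(A.3), and let $\varphi(\xi)=O(|\xi|^{-\beta})$ with $\beta\ge2$. Suppose that either*

(i) *$\beta>3$, or*

(ii) *$\beta\le3$ and $\sum_{k>x}\theta_k^2=O(x^{-2\alpha})$ with $\alpha=(10-\beta)/6$.*

*Then, along a set of density one,*
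$$\frac{\hat h/h_M-1}{\tau_n}\Rightarrow N(0,1),\qquad \frac{2n\{d_M(\hat h)-d_M(h_M)\}}{v_n\tau_n}\Rightarrow\chi_1^2. \tag{3.2}$$

When $m$ has a jump, neither condition is needed and there is no exceptional set. Let $d_1,d_2,\dots$ list the nonzero values of $m(x+)-m(x-)$ for $0<x<1$. Put $C_K(x)=\int_{-\infty}^xK-I(x>0)$.

**Theorem 3.** *Assume (A.1)–(A.3), and let $m$ have at least one jump. Then, as $n\to\infty$, $h_M\sim\{\kappa/(n\sum d_k^2\int C_K^2)\}^{1/2}$ and*
$$h_M^{-1/2}(\hat h/h_M-1)\Rightarrow N(0,V_K),\qquad n\{d_M(\hat h)-d_M(h_M)\}\Rightarrow\kappa V_K\chi_1^2,$$
*where*
$$V_K=\frac{\int U^2}{2(\int K^2)^2}+\frac{\int x^2(K*K-2K)^2\,dx}{\int K^2\int C_K^2}.$$

To show that Theorem 2 is sharp, we specify the tail of $\varphi$.

(A.4) As $\xi\to\infty$, $\varphi(\xi)=\xi^{-\beta}\{c_0+c_1\cos(\xi-\vartheta_0)+o(1)\}$, where $\beta\ge2$ and $c_1>0$.

Let $C^\alpha$ be the Hölder class on $[0,1]$. For $1<\alpha\le2$ this means that the first derivative is Hölder continuous of order $\alpha-1$.

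**Theorem 4.** *Assume (A.2)–(A.4) with $\beta\le3$, and let $t>1$. There are a nonconstant $m$, lying in $C^\alpha$ for every $\alpha<(10-\beta)/6$, a set $\mathcal N$ of upper density at least $1-1/t$, and constants $\bar h_n\sim h_M$ with the following property. Every infinite subset of $\mathcal N$ has a subsequence along which $(\hat h-\bar h_n)/\bar h_n^{3/2}$ converges to a nondegenerate law that is not normal. If $\beta<3$, this is the law of a normal variable rounded to the nearest point of a lattice.*

**Corollary 2.** *Assume (A.2)–(A.4) and let $\alpha\ge1$. The following are equivalent.*

(a) *For every nonconstant $m\in C^\alpha$, $\hat h$ is asymptotically normal along some set of density one.*

(b) *Either $\beta>3$ or $\alpha\ge(10-\beta)/6$.*

**Remark 3.1.** The two thresholds have a common explanation. A component $a\cos(\pi kx)$ with $kh$ large adds to $nd_M$ a ripple of height about $na^2(kh)^{-\beta}$ and period $2/k$. Cross-validation typically resolves $h$ to order $h^{3/2}$. The ripple therefore matters when $k\asymp h^{-3/2}$ and $na^2\gtrsim h^{-\beta/2}$. Optimality of $h$ forces $na^2\lesssim k$, which gives $\beta\le3$. The bounds $a\lesssim k^{-\alpha}$ and $h\lesssim n^{-1/5}$ give the critical value of $\alpha$. These ripples belong to the risk itself, unlike the random local minima studied by Hall and Marron (1991).

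**Remark 3.2.** The variance in Theorem 3 agrees with Theorem 1 of Wu and Chu (1993), provided that the last term $C_{G-K}$ in their constant $\psi_K$ carries a minus sign, which is what our calculation gives.

## 4. Examples

The following kernels satisfy (A.2) and (A.4). The last column gives the condition for asymptotic normality along a set of density one.

| Kernel on $[-1,1]$, up to a constant | $\beta$ | Condition on nonconstant $m$ |
|---|---|---|
| Triangular, $1-\lvert x\rvert$ | 2 | $C^{4/3}$, sharp |
| Epanechnikov, $1-x^2$ | 2 | $C^{4/3}$, sharp |
| Biweight, $(1-x^2)^2$ | 3 | $C^{7/6}$, sharp |
| Triweight, $(1-x^2)^3$ | 4 | bounded variation suffices |
| Tricube, $(1-\lvert x\rvert^3)^3$ | 4 | bounded variation suffices |

Wu and Chu (1993) simulated $m(x)=x^4+I(x\ge1/2)$ with the Epanechnikov kernel. That pair is covered by Theorem 3.

At each sample size in $\mathcal N$, the function in Theorem 4 looks like a smooth trend plus one weak cycle $a\cos(\pi kx)$. For the Epanechnikov kernel, the proof shows that $k\hat h$ lies within $o_p(1)$ of an odd integer. Cross-validation thus locks the window onto an odd number of periods, although the cycle is too weak for the estimator to follow. The number of periods remains random in the limit.

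## 5. Proofs

Put $u=-\log h$ and $b=nh$. Functions of $h$ are regarded as functions of $u$, and a prime on them denotes the right derivative in $u$. Constants $c,C>0$ may depend on $m$, $K$, $\rho$ and the error law. Let $I_n=[\log2,(1-\rho)\log n]$ and
$$M=nd_M,\qquad \mathcal C=n\mathrm{CV},\qquad R_s(u)=sB(u)+\kappa e^u,\qquad r_s=R_s-\min R_s.$$
Write $u(s)=-\log h_0(s)$, $T(s)=e^{u(s)}$, $u_n=u(n)$ and $T=T(n)$.

We repeatedly use the following *comparison principle*. If $F,G$ are absolutely continuous on an interval and $F'>G'$ almost everywhere, then every minimizer of $F$ there is at most every minimizer of $G$. Indeed, $u_F>u_G$ would give $0\ge F(u_F)-F(u_G)>G(u_F)-G(u_G)\ge0$. Applied to $R_s/s$, it shows that $u(s)$ is nondecreasing.

Let $\psi=(1-\varphi)^2$ and $D=\xi\,d/d\xi$. The Fourier transform of $U$ is $-D\psi$, so
$$B=\sum\theta_k^2\psi(\pi kh),\qquad B'=-\sum\theta_k^2D\psi(\pi kh)=\int_0^1m\,(U_h*m).$$
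Since $K$ has compact support, each derivative of $\varphi$ is the convolution of $\varphi$ with a rapidly decreasing function. Hence $\varphi=O(|\xi|^{-\beta})$ implies, for $\xi>0$ and $j\ge1$,
$$\psi\asymp\min(\xi^4,1),\qquad|1-\psi|\le C(1+\xi)^{-\beta},\qquad|D^j\psi|\le C_j\min(\xi^4,1)(1+\xi)^{j-\beta}. \tag{5.1}$$
Under (A.2), this always holds with $\beta=2$.

The first lemma replaces the usual bias expansion. Put $W_\Lambda(\xi)=\min\{\xi^4,1,(\Lambda/\xi)^{3/2}\}$.

**Lemma 1.** *For $s>0$, $u\ge\log2$ and $\Lambda\ge1$,*
$$s\sum\theta_k^2W_\Lambda(\pi ke^{-u})\le C\{\Lambda e^u+r_s(u)\}.$$

**Proof.** Let $a=1-\psi$, the transform of $2K-K*K$, and put
$$F_\eta(x)=\int_0^xa(\xi)\xi^\eta(1-\xi/x)^2d\xi.$$
The function $g(z)=\int_0^1(1-y)^2\cos(zy)\,dy=2(z-\sin z)/z^3$ is positive and even. It decreases for $z>0$, because $z-3\sin z/(2+\cos z)$ vanishes at zero and has derivative $(1-\cos z)^2/(2+\cos z)^2$.

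A convolution of two even unimodal functions is largest at zero (Anderson (1955)). Therefore
$$F_0(x)=x\int(2K-K*K)(y)g(xy)\,dy\ge x\int K(y)g(xy)\,dy=\int g(z)K(z/x)\,dz.$$
The last integral is positive and nondecreasing in $x$. Choose $x_0>0$ with $a\ge1/2$ on $[0,x_0]$. As $\eta\downarrow0$,
$$\sup_x|F_\eta-F_0|\le\int_0^\infty|a(\xi)|\,|\xi^\eta-1|\,d\xi\to0.$$
So we may fix $\eta\in(0,1/2]$ with $F_\eta\ge c$ on $[x_0,\infty)$.

Let $X$ have density proportional to $y^\eta(1-y)^2$ on $(0,1)$. Then $EX^{-1}<\infty$. Also $Ea(xX)$ is a positive multiple of $x^{-1-\eta}F_\eta(x)$, so $Ea(xX)\ge c(1+x)^{-3/2}$ for all $x\ge0$.

Consider $\Delta(\xi)=\psi(\xi)-E\psi(\xi X/\Lambda)$. By (5.1),
$$\Delta(\xi)\ge c\min(\xi^4,1)-C(\xi/\Lambda)^4,\qquad \Delta(\xi)\ge c(1+\xi/\Lambda)^{-3/2}-C\xi^{-2}.$$
Use the first bound when $\xi/\Lambda$ is below a small constant, and the second otherwise. This gives $\Delta\ge cW_\Lambda$ for all $\Lambda$ above some $\Lambda_0$.

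Taking expectations in $R_s(u)-R_s(u+\log(\Lambda/X))\le r_s(u)$ yields
$$s\sum\theta_k^2\Delta(\pi ke^{-u})\le r_s(u)+\kappa\Lambda e^uEX^{-1}.$$
This proves the lemma for $\Lambda\ge\Lambda_0$. Smaller $\Lambda$ follow from $W_\Lambda\le W_{\Lambda_0}$. ∎

Bounded variation gives $B\le Ch$, and hence $T(s)\le Cs^{1/2}$ for $s\ge1$. Lemma 1 at $u=u(s)$, $\Lambda=1$ bounds $T(s)$ from below. Together,
$$cs^{1/5}\le T(s)\le Cs^{1/2},\qquad\text{and}\quad T(s)^5/s\to\infty\ \text{ if }\sum k^4\theta_k^2=\infty. \tag{5.2}$$
Define
$$\Theta(u)=T+e^u+n\sum\theta_k^2W_1(\pi ke^{-u}),\qquad\Omega(u)=T+e^u+r_n(u).$$
Lemma 1 at $\min(u,u_n)$, with $\Lambda=e^{|u-u_n|}$, shows that
$$\Theta(\tilde u)\le C\Omega(u)\quad\text{for all }\tilde u\text{ between }u_n\text{ and }u. \tag{5.3}$$
In particular $\Theta(u_n)\le CT$. Since $(D\psi)^2\le CW_1$, we get $v_n^2\asymp T$ and $\lambda_n\asymp T^{-1/2}$.

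Put $\gamma=\min(\rho,1/10)/5$, $\delta=n^{-2\gamma}$, $\ell=n^{-\gamma}$ and $J_n=[u_n-2\ell,u_n+2\ell]$. By (5.2), $J_n\subset I_n$ for large $n$. Define
$$\mathcal G=\{n\ge2:\ u(n+n\delta)-u(n-n\delta)\le\ell\}.$$

**Lemma 2.** *The set $\mathcal G$ omits $O(N^{1-\gamma}\log N)$ integers up to $N$. For large $n\in\mathcal G$, $r_n\ge cn^{-3\gamma}\Omega$ outside $J_n$.*

**Proof.** With $k=\lceil(2N)^{1-2\gamma}\rceil$, telescoping gives
$$\sum_{n=N}^{2N}\{u(n+k)-u(n-k)\}\le2k\,u(3N)\le CN^{1-2\gamma}\log N.$$
Each omitted $n$ contributes at least $(2N)^{-\gamma}$. Summing over dyadic $N$ proves the count.

Let $u_\pm=u(n\pm n\delta)$. We have $R_n=(1\pm\delta)^{-1}(R_{n\pm n\delta}\pm\kappa\delta e^u)$, so
$$r_n(u)\ge R_n(u)-R_n(u_\pm)\ge\pm\kappa\delta(1\pm\delta)^{-1}(e^u-e^{u_\pm}).$$
Use the upper sign to the right of $J_n$ and the lower sign to the left. Since $|u_\pm-u_n|\le\ell$, we obtain $r_n(u)\ge c\delta\ell(T+e^u)$, which implies the claim. ∎

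For a symmetric matrix $A$, let $\|A\|_F$ be its Frobenius norm and put $\|A\|_*^2=\|A\|_F^2+\|A\mathbf m\|^2$.

**Lemma 3.** *Uniformly on $I_n$, both $M'$ and $(E\mathcal C)'$ equal $R_n'+O(1+e^{2u}/n)$, and $\|Q\|_*^2\le C\Theta$. Also*
$$2\sigma^4\|Q(u_n)\|_F^2+4\sigma^2\|Q(u_n)\mathbf m\|^2=v_n^2+O(1),\qquad\sup_{u\in J_n}\|Q(u)-Q(u_n)\|_*^2\le CT\ell^{1/2}.$$

**Proof.** For an even sequence $a$, let $\mathcal T(a)$ be the symmetric matrix sending $y$ to $(\sum_la_ly_{i+l})_i$, with $y$ extended by reflection. Products of these matrices correspond to convolutions of sequences. If $a_l=0$ for $|l|\ge2n$, then
$$\operatorname{tr}\mathcal T(a)=na_0+\sum_{l\text{ odd}}a_l. \tag{5.4}$$

Let $g$ be even, with integral zero, support in $[-3,3]$ and variation $O(1)$. Say that $a$ *approximates* $g$ if $\sum a_l=0$, $a_l=0$ for $|l|\ge\min(3b,n)$, $a_0=O(b^{-1})$, and $a_l=b^{-1}g(l/b)+O(b^{-2})$ for $l\ne0$.

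In that case the signed measure with masses $a_l$ at $l/n$, minus $g_h(x)dx$, has a distribution function that is $O(b^{-1})$ and vanishes outside $[-3h,3h]$. Convolving this function with $dm$ gives
$$\int_0^1\Big|\sum_la_lm(x+l/n)-g_h*m(x)\Big|dx=O(n^{-1}).$$
The sum inside is bounded and has variation $O(1)$ on $[0,1]$. A sum over the design points differs from $n$ times the integral by at most the variation of the integrand. With (5.4), this gives
$$\begin{aligned}
\mathbf m^\top\mathcal T(a)\mathbf m&=n\int_0^1m\,(g_h*m)+O(1),\\
\|\mathcal T(a)\mathbf m\|^2&=n\int_0^1(g_h*m)^2+O(1),\\
\|\mathcal T(a)\|_F^2&=e^u\int g^2+O(1+nb^{-2}).
\end{aligned}\tag{5.5}$$

Let $L=d(xK)/dx$, which has bounded variation. Riemann sums give
$$w_l=b^{-1}K(l/b)+O(b^{-2}),\qquad w_l'=b^{-1}L(l/b)+O(b^{-2}).$$
The factor $(1-w_0)^{-2}$ is $1+O(b^{-1})$, and its derivative is $O(b^{-1})$. Thus $Q=\mathcal T(q)$, where $q$ approximates $2K*L-2L=U$. The sequence defining $\{(I-S)^2\}'$ also approximates $U$. By (5.5), the bias parts of $(E\mathcal C)'$ and $M'$ are $nB'+O(1)$.

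For the variance parts, $2\int KL=\int K^2$ gives
$$q_0=\Big\{1+(1-w_0)^{-2}\sum_{l\ne0}w_l^2\Big\}'=b^{-1}\int K^2+O(b^{-2}),$$
and $(\sum w_l^2)'$ has the same expansion. By (5.4), both variance parts are $\kappa e^u+O(1+nb^{-2})$. This proves the first assertion. The bound on $\|Q\|_*$ and the formula at $u_n$ follow from (5.5) and (5.2).

Finally, put $y=u-u_n$ for $u\in J_n$. At $b=n/T$, the sequence $q(u)-q(u_n)$ approximates $g(x)=e^yU(e^yx)-U(x)$. We have $\int g^2\le C\int|g|\le C\ell$. By (5.1), the squared transform of $g$ is at most
$$C\min(\ell^2\xi^8,\ell^2,\xi^{-2})\le C\ell^{1/2}W_1(\xi).$$
Now apply (5.5) and $\Theta(u_n)\le CT$. ∎

Let $Z=\mathcal C-E\mathcal C$, so that $Z'=\epsilon^\top Q\epsilon-\sigma^2\operatorname{tr}Q+2\epsilon^\top Q\mathbf m$. Put $\zeta_n=-Z'(u_n)/v_n$.

**Lemma 4.** *As $n\to\infty$, $\zeta_n\Rightarrow N(0,1)$,*
$$\int_{I_n}\frac{|Z'|}{\Theta}\,du=O_p(T^{-1/2}\log n),\qquad\sup_{u\in J_n}|Z'(u)-Z'(u_n)|=o_p(v_n).$$

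**Proof.** Theorem 2 of Whittle (1960) gives, for symmetric $A$ and $p\ge2$,
$$E|\epsilon^\top A\epsilon-\sigma^2\operatorname{tr}A+2\epsilon^\top A\mathbf m|^p\le C_p\|A\|_*^p. \tag{5.6}$$
Thus $E|Z'|\le C\Theta^{1/2}$, which proves the integral bound.

By (A.2), the entries of $Q$ have variation at most $n^C$ on $J_n$. Hence $\{Q(u):u\in J_n\}$ contains an $n^{-2}$-net in Frobenius norm with at most $n^{C'}$ members. By (5.6) and Lemma 3, the maximum of $|Z'(u)-Z'(u_n)|$ over this net is $O_p(n^{C'/p}T^{1/2}\ell^{1/4})$. This is $o_p(v_n)$ for large $p$. Passing from the net to $J_n$ costs at most $Cn^{-2}(n+\|\epsilon\|^2)=o_p(1)$.

At $u_n$, each row of $Q$ has $O(b)$ nonzero entries, all $O(b^{-1})$. So the operator norm of $Q$ and the entries of $Q\mathbf m$ are bounded. For normal errors, the $j$th cumulant of $Z'(u_n)$, $j\ge2$, is
$$2^{j-1}(j-1)!\{\sigma^{2j}\operatorname{tr}Q^j+j\sigma^{2j-2}\mathbf m^\top Q^j\mathbf m\}=O(T).$$
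The variance is $v_n^2+O(1)\asymp T$, so the normal limit holds in this case.

For general errors, the diagonal part of the quadratic form has variance $O(nb^{-2})=O(1)$ and can be dropped. After standardization, the rest is a multilinear polynomial of degree two with variance one. The squared coefficients of the terms containing any one variable sum to at most $\iota=C/T$. By Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010), replacing independent standardized variables with bounded third absolute moments by normal variables changes the distribution function of such a polynomial by $O(\iota^{1/16})$. This tends to zero. ∎

**Proof of Theorem 1.** Let $n\in\mathcal G$. Integrating the bounds of Lemmas 3 and 4 and using (5.3), we find for $F=M$ and $F=\mathcal C$ that
$$\sup_{u\in I_n}\frac{|F(u)-F(u_n)-r_n(u)|}{\Omega(u)}=O_p\{(n^{-1/10}+n^{-\rho})\log n\}=o_p(n^{-3\gamma}). \tag{5.7}$$
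By Lemma 2, $u_M=-\log h_M$ lies in $J_n$ for large $n$. So does $\hat u=-\log\hat h$, with probability tending to one. This proves the last sentence of the theorem.

Uniformly on $J_n$,
$$M'=R_n'+O(1),\qquad\mathcal C'=R_n'-v_n\{\zeta_n+o_p(1)\}. \tag{5.8}$$
For $s=n(1+\lambda_nx)$, uniformly for bounded $x$ and $u\in J_n$,
$$(n/s)R_s'=R_n'+\kappa e^u(n/s-1)=R_n'-v_n\{x+o(1)\}.$$
Also $u(s)\in J_n$, because $\lambda_n=o(\delta)$.

Let $s_\pm=n\{1+\lambda_n(\zeta_n\pm\eta_n)\}$, with $\eta_n\to0$ slowly enough. With probability tending to one,
$$(n/s_+)R_{s_+}'<\mathcal C'<(n/s_-)R_{s_-}'\quad\text{on }J_n.$$
The comparison principle gives $u(s_-)\le\hat u\le u(s_+)$, which is (3.1). The argument for $M$ is the same. ∎

**Proof of Corollary 1.** Since $d_M(h_0(n))=O(T^{-1}+T/n)\to0$, we have $\mathrm{CV}(h_0(n))\to\sigma^2$ in probability. On $J_n$, $|R_n'|\le C(n/T+T)=o(n)$. So (5.8) gives $\hat\sigma^2\to\sigma^2$ in probability.

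Whittle's inequality gives $E\|A\epsilon\|^{2p}\le C_p\|A\|_F^{2p}$. The net in Lemma 4 then shows that $\|\{Q(\hat u)-Q(u_n)\}Y\|=o_p(T^{1/2})$. At $u_n$,
$$\|QY\|^2=\|Q\mathbf m\|^2+\sigma^2\|Q\|_F^2+O_p(T^{1/2}).$$
With Lemma 3, this yields $\hat v/v_n\to1$ in probability.

The functions $F_\pm=\mathcal C\pm z\hat ve^{u-\hat u}$ satisfy (5.7), so their minimizers lie in $J_n$ with probability tending to one. There $F_\pm'-M'=v_n\{\pm z-\zeta_n+o_p(1)\}$. Apply the comparison principle on the event $|\zeta_n|<z_1$, and let $z_1\uparrow z$. ∎

**Proof of Theorem 2.** It suffices to find a subset of $\mathcal G$ of density one along which $\tau_n>0$ and, uniformly for bounded $x$,
$$u(n(1+\lambda_nx))-u_n=\tau_n\{x+o(1)\},\qquad R_n'(u_n+\tau_nx)=v_n\{x+o(1)\}. \tag{5.9}$$
Indeed, $\tau_n\le\ell\to0$ on $\mathcal G$. Theorem 1 then gives $\hat u-u_n=\tau_n\{\zeta_n+o_p(1)\}$ and $u_M-u_n=o(\tau_n)$. Integrating $M'$ gives $M(\hat u)-M(u_M)=\frac12v_n\tau_n\{\zeta_n^2+o_p(1)\}$, and (3.2) follows.

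*Step 1: polynomial approximation.* Let $N$ be a large power of two, and put $f(u)=-Ne^{-u}B'(u)/\kappa$. For $s\in[N,2N]$,
$$R_s'=\kappa e^u(1-sf/N),\qquad f(u(s))=N/s. \tag{5.10}$$
Consider each integer $i$ for which $[i,i+1)$ contains some $u(s)$ with $s\in[N,2N]$. Put $T_0=e^i$ and $\xi_k=\pi k/T_0$. For $j\ge0$, let
$$E_j=N\sum_{2^j\le1+\xi_k<2^{j+1}}\theta_k^2\min(\xi_k^4,1),$$
and let $f_j$ be the contribution of these frequencies to $f$. By (5.1), $|f_j^{(d)}|\le CT_0^{-1}E_j2^{j(d+1-\beta)}$ on $[i,i+1]$ for $0\le d\le5$.

Divide $[i,i+1)$ into $\nu$ equal intervals. On each, replace $f_j$ by its Taylor polynomial of degree four if $2^j\le\nu$, and by zero otherwise. This gives a polynomial $p$ on each interval, with
$$|f-p|\le CT_0^{-1}\sum_jE_j2^{j(1-\beta)}\min\{1,(2^j/\nu)^5\}. \tag{5.11}$$

In case (i) we may assume $\beta\le4$. Lemma 1 gives $E_j\le C2^jT_0$, so (5.11) is $O(\nu^{2-\beta})$. Put $\chi=T_0^{(3-\beta)/2}$.

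In case (ii), increase $\alpha$ by $1/6$ if $\sum k^4\theta_k^2<\infty$; the tail condition remains true. Whether or not this is done, $\alpha<2$ and $2\alpha+\beta-1<5$. The tail condition gives $E_j\le CN(2^jT_0)^{-2\alpha}$, using a dyadic sum when $j=0$. So (5.11) is $O(NT_0^{-1-2\alpha}\nu^{1-\beta-2\alpha})$. Put $\chi=NT_0^{-(6\alpha+\beta)/2}$. This equals $NT_0^{-5}$ if $\sum k^4\theta_k^2=\infty$, and $NT_0^{-11/2}$ otherwise.

In every case $\chi$ decreases geometrically in $i$. By (5.2), its largest value tends to zero as $N\to\infty$. Take $\varrho_i=\chi^{1/6}+T_0^{-1/4}$ and $\nu=\lceil\varrho_iT_0^{1/2}\rceil$. Then
$$|f-p|\le C\chi\varrho_i^{-5}T_0^{-1/2}\le C\varrho_iT_0^{-1/2},\qquad\sum_i\varrho_i^{1/2}\to0. \tag{5.12}$$

*Step 2: the exceptional set.* Whenever $p'$ is nonconstant, cut its interval at the real parts of the complex zeros of $p'$. This divides $[i,i+1)$ into at most $4\nu$ cells. Since $u(s)$ is monotone, the $s\in[N,2N]$ with $u(s)$ in a given cell form an interval. Discard the integers of that interval within distance $N\omega$ of its ends, where $\omega=(\varrho_iT_0)^{-1/2}$. The number discarded is at most
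$$C\sum_i\nu N\omega\le CN\sum_i\varrho_i^{1/2}=o(N).$$
So the retained members of $\mathcal G$ have density one.

*Step 3: linearity.* Let $n$ be retained, and let $A$ be the cell containing $u_n$. Both points $u(n\pm N\omega)$ lie in $A$. By (5.10) and (5.12), the values of $p$ there differ from $p(u_n)$ by at least $\omega/8$. As $p$ is monotone on $A$, it is strictly decreasing. Moreover $\int|p'|\ge\omega/8$ over each of the two parts into which $u_n$ divides $A$.

Let $d$ be the distance from $u_n$ to the nearer end of $A$. Every zero of $p'$ is at distance at least $d$ from $u_n$. Factoring $p'$, which has degree at most three, gives
$$|p'(u)/p'(u_n)-1|\le7|u-u_n|/d\qquad(|u-u_n|\le d).$$
It follows that $8d|p'(u_n)|\ge\omega/8$. Thus $e_n=T^{-1/2}/|p'(u_n)|$ satisfies $e_n/d\le C\varrho_i^{1/2}\to0$. Uniformly for bounded $y$,
$$p(u_n+ye_n)-p(u_n)=-T^{-1/2}\{y+o(1)\}, \tag{5.13}$$
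and by (5.12) the same holds for $f$.

For $s=n(1+\lambda_nx)$ with $x$ bounded, $u(s)$ lies in $A$, because $\lambda_n=o(\omega)$. By (5.10) and (5.12),
$$p(u(s))-p(u_n)=-(N/n)\lambda_nx+o(T^{-1/2}).$$
Monotonicity of $p$ and (5.13) give $u(s)-u_n=(N/n)\lambda_nT^{1/2}e_n\{x+o(1)\}$. Taking $x=1$ identifies $\tau_n$ and proves the first part of (5.9). Substituting (5.13) for $f$ into (5.10) proves the second. ∎

**Proof of Theorem 3.** Put $c_J=\sum d_k^2\int C_K^2$. We claim that, as $u\to\infty$,
$$e^uB^{(j)}(u)\to(-1)^jc_J\quad(j=0,1,2),\qquad e^u\int_0^1(U_h*m)^2\to\sum d_k^2\int x^2(K*K-2K)^2dx. \tag{5.14}$$
For a step function with finitely many jumps, these are identities for small $h$.

In general, remove finitely many of the largest jumps of $m$, and call the remainder $g$. Then $\int_0^1|K_h*g-g|\le Ch$, with $C$ independent of the number removed. Also $\limsup_{h\to0}\|K_h*g-g\|_{L^\infty}$ is at most the largest remaining jump. So $\limsup e^u\int_0^1(K_h*g-g)^2$ can be made arbitrarily small. Each left side in (5.14) has the form $e^u\sum\theta_k^2F(\pi kh)$, with $|F|\le C\psi$ by (5.1). The Cauchy–Schwarz inequality now proves the claim.

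Let $f_0=-e^{-u}B'/\kappa$. Then $f_0(u(s))=1/s$, $f_0\sim c_Je^{-2u}/\kappa$ and $(\log f_0)'\to-2$. Hence $T\sim(c_Jn/\kappa)^{1/2}$, and
$$u(s_1)-u(s_2)=\{\tfrac12+o(1)\}\log(s_1/s_2)\qquad(s_1,s_2\to\infty).$$
So all large $n$ belong to $\mathcal G$. Since $R_n'=\kappa e^u(1-nf_0)$, (5.9) holds with $\tau_n\sim\lambda_n/2$. Finally, (2.3) and (5.14) give $T\tau_n^2\to V_K$ and $v_n\tau_n/2\to\kappa V_K$. The result follows as in the first paragraph of the proof of Theorem 2. ∎

**Proof of Theorem 4.** We construct
$$m(x)=\cos(\pi x)+\sum_{j\ge1}a_j\cos(\pi k_jx)$$
by choosing integers $1<k_1<k_2<\cdots$ in turn. Put $A_j=j$ if $\beta<3$. If $\beta=3$, put $A_j=A$, a small constant depending only on $K$, $\sigma$ and $t$.

The terms before stage $j$ have integrated squared bias $B_j(h)=b_jh^4+O_j(h^6)$, with $b_j>0$, and $B_j$ is positive on $(0,1/2]$. Given $k_j$, set
$$T_j=k_j^{2/3},\qquad N_j=\frac{\kappa T_j^5}{4b_j},\qquad a_j^2=\frac{2A_jT_j^{\beta/2}}{N_j}.$$
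Then $a_j=C_jk_j^{-(10-\beta)/6}$, where $C_j$ does not depend on $k_j$. Requiring $C_j\le2^{-j}k_j^{1/j}$ gives $\sum a_jk_j^\alpha<\infty$ for each $\alpha<(10-\beta)/6$. So $m$ has the stated smoothness and satisfies (A.1). The estimates below hold once $k_j$ is large enough in terms of $j$ and the earlier stages.

Let $\mathcal N=\mathcal G\cap\bigcup_j[N_j,tN_j]$, which has upper density at least $1-1/t$. For $n\in[N_j,tN_j]$, put $\bar h=\bar h_n=\{\kappa/(4b_jn)\}^{1/5}$, so that $t^{-1/5}\le T_j\bar h\le1$. Write
$$h=\bar h(1+x\bar h^{1/2}),\qquad s=n(1+y\bar h^{1/2}),\qquad|y|\le j.$$
By orthogonality, if the later $k_i$ are large enough,
$$R_s=sB_j(h)+\kappa/h+\tfrac12sa_j^2-\tfrac12sa_j^2\{1-\psi(\pi k_jh)\}+O(1/j), \tag{5.15}$$
uniformly in $h$.

By (5.1), the fourth term is at most $Csa_j^2/(k_jh)\le CA_jT_j^{(\beta-3)/2}/h$ in absolute value. Here and below $C$ depends only on $K$, $\sigma$ and $t$. By the choice of $A$ or $k_j$, this bound is below $\kappa/(20h)$.

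The sum of the first two terms is $\{5/4+o(1)\}\kappa/\bar h$ at $\bar h$. It is at least $2\kappa/\bar h$ for $h\ge2\bar h$, and at least $\kappa/h$ everywhere. Hence $h_0(s)\in[\bar h/2,2\bar h]$.

On that interval the fourth term is $O(A_j)$. The first two terms exceed their value at $\bar h$ by at least $cx^2-C|xy|-o(1)$. So the minimizer has $|x|\le Cj$. On this range, Taylor expansion and (A.4) turn (5.15) into
$$R_s=\text{const}+\kappa\big(xy+\tfrac52x^2\big)-A_jg_n\cos(\omega_nx+\vartheta_n)+O(1/j). \tag{5.16}$$
Here the constant is free of $x$, and
$$g_n=2c_1(n/N_j)(\pi T_j\bar h)^{-\beta},\qquad\omega_n=\pi(T_j\bar h)^{3/2},\qquad\vartheta_n=\pi k_j\bar h-\vartheta_0.$$
In particular $h_0(n)\sim\bar h$, and so $h_M\sim\bar h$ along $\mathcal N$.

The numbers $g_n$, $\omega_n$ and $\lambda_n\bar h^{-1/2}$ are bounded away from zero and infinity. Pass to a subsequence along which they converge to $g$, $\omega$ and $\lambda$, and $\vartheta_n\to\vartheta$ modulo $2\pi$. Let $x_n(y)=\{h_0(s)-\bar h\}/\bar h^{3/2}$.

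Suppose $\beta<3$. In (5.16), compare the minimizer with the point nearest to $-y/5$ at which the cosine equals one. Since $A_j\to\infty$, the minimizer is bounded and the cosine there tends to one. Its quadratic term is asymptotically no larger than that of the comparison point. Thus $x_n(y)\to G(y)$, where $G(y)$ is the point of the lattice $\{x:\omega x+\vartheta\in2\pi\mathbb Z\}$ nearest to $-y/5$, whenever that point is unique.

Suppose $\beta=3$. Take $A$ so small that $\sup_nAg_n\omega_n^2<5\kappa$. The limit of (5.16) is then strictly convex. So $x_n(y)\to G(y)$, where $G$ is the inverse of
$$x\mapsto-5x-(Ag\omega/\kappa)\sin(\omega x+\vartheta).$$

In both cases $x_n$ is monotone. Hence $x_n(y_n)\to G(y)$ whenever $y_n\to y$ and $G$ is continuous at $y$. Theorem 1 gives
$$(\hat h-\bar h)/\bar h^{3/2}\Rightarrow G(\lambda\zeta),\qquad\zeta\sim N(0,1).$$
For $\beta<3$ this is a rounded normal variable. For $\beta=3$, $G$ is continuous, strictly monotone and not affine, so a comparison of quantiles shows that $G(\lambda\zeta)$ is not normal. ∎

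**Proof of Corollary 2.** Assume (b). If $\beta>3$, apply Theorem 2(i). Otherwise $m\in C^{\alpha_0}$, where $\alpha_0=(10-\beta)/6\in(1,3/2)$. Subtract a quadratic polynomial so that the remainder has zero slope at 0 and 1. The even periodic extension of the remainder is then Hölder of order $\alpha_0$. By Jackson's theorem, its squared coefficients have tail sum $O(x^{-2\alpha_0})$. The polynomial has coefficients $O(k^{-2})$. Thus Theorem 2(ii) applies, and (a) holds.

If (b) fails, take $m$ and $\mathcal N$ from Theorem 4. Every set of density one meets $\mathcal N$ in an infinite set. It therefore contains a subsequence along which $\hat h$ has a nondegenerate limit law that is not normal. By the convergence of types theorem, no centering and scaling gives a normal limit. So (a) fails. ∎
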